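# A Short Convergence Proof for the Two-Step Proximal Method in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract—**We give a short proof of the theorem of Vedel, Semenov and Golubeva on the Δ-convergence of the two-step proximal method in Hadamard spaces. The hypotheses are theirs: the equilibrium problem has a solution, and the bifunction vanishes on the diagonal, is pseudo-monotone, is of Lipschitz type with constants $a,b$, is convex and lower semicontinuous in the second argument, and is Δ-upper semicontinuous in the first. A single inequality both controls the iterates and identifies their limit points. The proof covers all steps $0<\lambda<1/(4a+b)$, which enlarges the original range $0<\lambda<1/(4a+2b)$.

**Keywords—**Hadamard space; equilibrium problem; pseudo-monotonicity; Popov's method; asymptotic center; Δ-convergence

## I. INTRODUCTION

The extragradient method of G.M. Korpelevich [1] evaluates an operator twice per iteration. L.D. Popov [2] showed, for saddle point problems, that one of the two values can be taken from the preceding iteration. These methods were carried over to equilibrium problems in [3] and in [4, 5], respectively.

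Equilibrium problems were studied on Hadamard manifolds in [6] and in general Hadamard spaces in [7, 8]. Vedel, Semenov and Golubeva [9] formulated Popov's method in the latter setting; see also [10] and, for adaptive methods, [11]. They proved a Fejér-type inequality and stated a Δ-convergence theorem. Their inequality concerns only distances to solutions. The customary way to finish such a proof is to derive a second estimate, showing that weak limit points are solutions, and then to exclude distinct limit points by Opial's property.

In this paper we prove the theorem of [9] in full from one estimate. We add two proximal inequalities and leave the test point $y$ free. Taking for $y$ the current iterate bounds the error term, taking a solution gives descent, and taking an arbitrary point identifies the limit. Convergence of the whole sequence is then read off from the definition of Δ-convergence. No lemma of [9] is used.

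The ingredients have precedents. Inequalities with a free test point are standard for Popov's method in linear spaces; see [12, Lemma 2] and [13, Lemma 4]. Our bound on the error term is a counterpart, for bifunctions, of the use of nonexpansiveness of the projection in [12, 14]. The final step condenses Opial's argument [15], in the form with asymptotic centers known from [16, 17]. Our contribution is the shorter arrangement of the whole proof, together with the larger step range that it gives under the hypotheses of [9].

## II. PRELIMINARIES AND AUXILIARIES

**Definition 1.** A *Hadamard space* is a complete geodesic metric space $(X,d)$ in which

$$d^2(t\xi\oplus(1-t)\eta,\zeta)\le t\,d^2(\xi,\zeta)+(1-t)\,d^2(\eta,\zeta)-t(1-t)\,d^2(\xi,\eta)$$

for all $\xi,\eta,\zeta\in X$ and $t\in[0,1]$. Here $t\xi\oplus(1-t)\eta$ is the point at distance $t\,d(\xi,\eta)$ from $\eta$ on the (necessarily unique) geodesic from $\eta$ to $\xi$. Convexity of sets and functions is understood along geodesics.

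For a bounded sequence $\sigma=(\xi_n)$ and $w\in X$, write $r(w,\sigma)=\limsup_n d(w,\xi_n)$.

**Definition 2.** A bounded sequence *Δ-converges* to $p$ if each of its subsequences $\sigma$ has asymptotic center $\{p\}$, that is,

$$r(p,\sigma)<r(w,\sigma)\qquad\forall w\in X\setminus\{p\}.$$

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$. We take two textbook facts from [18, Chapters 2 and 3], and nothing else.

- **F1)** If $g:C\to\mathbb R$ is convex and lower semicontinuous and $x\in C$, then $g+d^2(\cdot,x)$ has a unique minimizer on $C$.
- **F2)** Every bounded sequence in $C$ has a subsequence that Δ-converges to a point of $C$.

The following proximal inequality is also classical. We include its proof.

**Lemma 1.** *The minimizer $p$ in F1) satisfies*

$$g(p)+d^2(p,x)+d^2(p,y)\le g(y)+d^2(y,x)\qquad\forall y\in C.$$

*Proof.* Put $h=g+d^2(\cdot,x)$. For $t\in(0,1)$,

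$$h(p)\le h(ty\oplus(1-t)p)\le t\,h(y)+(1-t)\,h(p)-t(1-t)\,d^2(p,y).$$

Thus $h(p)+(1-t)\,d^2(p,y)\le h(y)$. Let $t\to0$. ∎

## III. EQUILIBRIUM PROBLEM IN HADAMARD SPACES

Given $F:C\times C\to\mathbb R$, the equilibrium problem asks for a point of the set

$$S=\{x\in C:\ F(x,y)\ge0\ \ \forall y\in C\}.$$

The conditions imposed in [9] are the following, for all $x,y,z\in C$:

- **A1)** $F(x,x)=0$;
- **A2)** $F(x,\cdot)$ is convex and lower semicontinuous;
- **A3)** $\limsup_n F(\xi_n,y)\le F(x,y)$ whenever a sequence $(\xi_n)$ in $C$ Δ-converges to $x$;
- **A4)** if $F(x,y)\ge0$, then $F(y,x)\le0$;
- **A5)** $F(x,y)\le F(x,z)+F(z,y)+a\,d^2(x,z)+b\,d^2(z,y)$, with fixed $a,b>0$.

### A. Two-Step Proximal Algorithm

**Algorithm 1** ([9]). Fix $\lambda>0$ and $x_1,y_1\in C$. For $n\ge1$ set

$$\begin{cases}x_{n+1}=\arg\min_{y\in C}\left(F(y_n,y)+\frac1{2\lambda}d^2(y,x_n)\right),\\[2pt] y_{n+1}=\arg\min_{y\in C}\left(F(y_n,y)+\frac1{2\lambda}d^2(y,x_{n+1})\right).\end{cases}$$

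The iterates are well defined by A2) and F1).

### B. The Convergence of the Algorithm

Write $G=2\lambda F$, and for $n\ge2$ put

$$u_n=d^2(y_{n-1},x_n),\qquad v_n=d^2(x_n,y_n),\qquad E_n(y)=d^2(x_n,y)+u_n.$$

**Lemma 2.** *Assume A1), A2), A5) and $0<\lambda<1/(4a+b)$, so that $q=4\lambda a/(1-\lambda b)$ lies in $(0,1)$. Then for all $n\ge2$ and all $y\in C$,*

$$E_{n+1}(y)+(1-q)(u_n+v_n)\le E_n(y)+G(y_n,y).\tag{1}$$

*Proof.* Both $x_{n+1}$ and $y_n$ are proximal steps from $x_n$. Lemma 1, with the test points $y$ and $x_{n+1}$ respectively, gives

$$\begin{aligned}G(y_n,x_{n+1})+d^2(x_{n+1},x_n)+d^2(x_{n+1},y)&\le G(y_n,y)+d^2(x_n,y),\\ G(y_{n-1},y_n)+v_n+u_{n+1}&\le G(y_{n-1},x_{n+1})+d^2(x_{n+1},x_n).\end{aligned}$$

With $R_n=G(y_{n-1},x_{n+1})-G(y_{n-1},y_n)-G(y_n,x_{n+1})$, their sum is

$$E_{n+1}(y)+v_n\le d^2(x_n,y)+G(y_n,y)+R_n.\tag{2}$$

At $y=y_n$ this reads $2u_{n+1}\le R_n$, by A1). The triangle inequality gives $d^2(y_{n-1},y_n)\le2(u_n+v_n)$. Hence, by A5),

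$$R_n\le2\lambda a\,d^2(y_{n-1},y_n)+2\lambda b\,u_{n+1}\le4\lambda a\,(u_n+v_n)+\lambda b\,R_n.$$

So $R_n\le q(u_n+v_n)$. Insert this into (2) and add $u_n$ to both sides. ∎

**Theorem 1.** *Let $F$ satisfy A1)–A5), let $S\neq\emptyset$, and let*

$$0<\lambda<\frac1{4a+b}.$$

*Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 Δ-converge to the same point of $S$. In particular, this holds for $0<\lambda<\frac1{2(2a+b)}$, which gives Theorem 1 of [9].*

*Proof.* **Descent.** Let $z\in S$. By A4), $G(y_n,z)\le0$. By (1), the nonnegative sequence $E_n(z)$ is nonincreasing, hence convergent, and $u_n+v_n\to0$. Therefore $(x_n)$ and $(y_n)$ are bounded, $d(x_n,x_{n+1})\le\sqrt{v_n}+\sqrt{u_{n+1}}\to0$, and the limit

$$\ell(z)=\lim_n d(x_n,z)=\lim_n d(y_n,z)$$

exists for every $z\in S$.

**Limit points.** Let $y\in C$. Since $d^2(\cdot,y)$ is Lipschitz on bounded sets, (1) and the previous step give

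$$G(y_n,y)\ge E_{n+1}(y)-E_n(y)\to0.$$

So if a subsequence of $(y_n)$ Δ-converges to $p\in C$, then A3) yields $F(p,y)\ge0$ for all $y\in C$, that is, $p\in S$.

**Convergence.** Let $\sigma$ be any subsequence of $(y_n)$. By F2) and the previous step, some subsequence $\tau$ of $\sigma$ Δ-converges to a point $p\in S$. For every $w\in X\setminus\{p\}$,

$$r(p,\sigma)=\ell(p)=r(p,\tau)<r(w,\tau)\le r(w,\sigma).\tag{3}$$

For $w\in S$ the last term is $\ell(w)$. Thus $p$ is the unique minimizer of $\ell$ on $S$, and so does not depend on $\sigma$. Now (3) is exactly the statement that $(y_n)$ Δ-converges to $p$. Since $d(x_n,y_n)\to0$, corresponding subsequences of $(x_n)$ and $(y_n)$ have the same function $r$. Hence $(x_n)$ also Δ-converges to $p$. ∎

**Remark 1.** The proof saves work in three places.

1. In [9, Lemma 2], pseudo-monotonicity is applied during the derivation, so the term $F(y_n,y)$ is lost and must be estimated afresh to identify limit points. Inequality (1) retains it. The proof of Theorem 1 never returns to the algorithm or to A5). Even the Euclidean proof presented in [13, Section 4] returns to the iteration at this stage, using norm compactness and continuity of the operator.
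2. The inequality of [9] has three remainder terms with three different weights. Inequality (1) has one weight, and the formula for $E_n$ involves none of $\lambda,a,b$.
3. Line (3) replaces Opial's lemma [9, Lemma 1], the comparison of two limit points, and the passage from a unique limit point to convergence of the whole sequence.

### C. Examples

*Variational inequalities.* Let $X$ be a Hilbert space, where Δ-convergence is weak convergence. Let $F(x,y)=\langle Ax,y-x\rangle$ with $A:C\to X$ pseudo-monotone and $L$-Lipschitz. Assume $S\ne\emptyset$ and A3); the latter is automatic in finite dimensions. Since

$$F(x,y)-F(x,z)-F(z,y)=\langle Ax-Az,y-z\rangle\le L\|x-z\|\,\|y-z\|,$$

condition A5) holds whenever $4ab\ge L^2$. With $a=L/4$ and $b=L$, Theorem 1 gives weak convergence for $0<\lambda<1/(2L)$. This constant is already known for monotone problems in Euclidean space; see the ergodic estimate in [12, Theorem 1]. For pairs with $4ab\ge L^2$, the bound of [9] is at most $1/(2\sqrt2\,L)$.

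*Saddle points.* Let $K_1,K_2$ be nonempty closed convex subsets of two Hadamard spaces, and give $C=K_1\times K_2$ the metric $d^2=d_1^2+d_2^2$. Let $H:C\to\mathbb R$ be concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Put

$$F\big((\xi,\eta),(\xi',\eta')\big)=H(\xi,\eta')-H(\xi',\eta).$$

Then $S$ is the set of saddle points of $H$, and A2) holds. The identity $F(x,y)=-F(y,x)$ gives A1) and A4). It also gives A3), because F2), applied to sublevel sets, shows that convex lower semicontinuous functions are Δ-lower semicontinuous. So if $H$ has a saddle point and $F$ satisfies A5), Algorithm 1 Δ-converges to a saddle point for $0<\lambda<1/(4a+b)$.

## IV. CONCLUSIONS

Under A1)–A5) and the existence of a solution, the Δ-convergence of the two-step proximal method follows from inequality (1) and the two standard facts F1) and F2). Each of A1), A3), A4) and A5) enters the proof once. The argument is valid in every Hadamard space for $0<\lambda<1/(4a+b)$. We do not claim that this bound is optimal, and it would be of interest to find the largest admissible step for given $a$ and $b$.
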